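# Exact Conditional Generative Modeling of Gaussian LTI Systems: A Sharp Scenario Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many exact scenarios a behavioral Conditional Generative Model (CGM) can extract from recorded trajectories. We consider a Gaussian Linear Time-Invariant (LTI) system of which only an order bound $n$ is known. The generator reads finite, adaptively chosen portions of $J$ independent steady-state trajectories, collected under white-noise inputs or under dithered linear feedback with recorded controller state. It must return $M$ scenarios that, averaged over the data, are exactly independent samples of the Kalman predictive distribution with past window $T_{ini}$ and horizon $T$. We prove that such a generator exists if and only if $M(k-T_{ini})\le Jk$, where $k=\min\{n,T_{ini}+T\}$. Above this threshold, no length of the trajectories suffices. Otherwise, the data length can be given a polynomially decaying tail. For one multi-output trajectory, exponential tails are impossible in general.

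## I. Introduction

Behavioral methods predict the response of an LTI system directly from a library of recorded trajectories. For noise-free controllable systems, Willems' lemma [1] makes this prediction exact: one finite, persistently exciting trajectory suffices once the past window is at least the lag of the system.

Several works extend this result to distributions. Pan et al. [2] obtain an exact representation from recorded disturbances, and Preciado [3] obtains one from a noise-free library. For noisy input-output data, Sasfi et al. [4] estimate the predictive distribution from a sample covariance and give a finite-sample confidence bound. Li and Mo [5] introduce a behavioral CGM, which draws future outputs as random combinations of library columns and supplies them to a scenario-based controller. Their guarantee is asymptotic in the library size, and they treat one long trajectory and many independent trajectories alike.

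This paper asks whether a CGM can share the exactness of Willems' lemma: *how many independent, exactly distributed scenarios can be obtained from finitely many samples of a noisy trajectory?* The system can be learned to any accuracy, so one might expect no limit. There is a limit, and it depends on the number of trajectories.

Exact sampling from an unknown law has been studied in other settings. Hansen and Torgersen [6] and O'Reilly [7] treat normal regression with independent errors. For independent coin tosses, Keane and O'Brien [8] characterize the coins that can be simulated, and Nacu and Peres [9] obtain exponential stopping-time tails for analytic targets. Exact sampling from observed finite Markov chains is studied in [10], [11], and approximate enlargement of independent samples in [12]. We borrow from [8], [9] the idea of exhausting the target from below in stages. Those results do not cover our problem, in which the data are dependent, the state is hidden, and neither the parameters nor the mixing time are bounded.

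For Gaussian systems recorded in steady state, the contribution is threefold:

- We construct an exact CGM, with a polynomial stopping-time tail, for every class of systems satisfying a determinant condition. The condition is also necessary for open-loop classes whose data covariances are bounded away from singularity.
- For all systems of order at most $n$, we obtain the threshold $M(k-T_{ini})\le Jk$. One trajectory always yields one exact scenario, and it yields arbitrarily many if and only if $T_{ini}\ge n$. Unlike in Willems' lemma, the order cannot be replaced by the lag.
- For one trajectory with at least two outputs, $n\ge2$, $T_{ini}\ge1$ and the zero initial trajectory, we show that some system forces every stopping-time moment of order above two to be infinite.

*Paper Structure:* Section II formulates the problem, and Section III constructs the generator. Section IV states the main theorems. Section V discusses the assumptions, and Section VI concludes. Proofs are in the appendices.

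*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $[a]_+=\max\{a,0\}$, and $\xi_{s:t}=\mathrm{col}(\xi_s,\dots,\xi_t)$. For a density $f$, we write $f(E)=\int_Ef$.

## II. Problem Formulation

Consider a system with $m\ge1$ inputs and $p\ge1$ outputs,
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t.\tag{1}$$
As in [5], the data are collected under an $n_c$-dimensional controller
$$\phi_{t+1}=A_c\phi_t+B_cy_t,\qquad u_t=C_c\phi_t+\nu_t.\tag{2}$$
The case $n_c=0$, $u_t=\nu_t$ is called *open loop*.

**Assumption 1.** The noises $w,v,\nu$ are independent zero-mean Gaussian white sequences with covariances $Q\succeq0$, $R\succ0$, $R_c\succ0$. The interconnection (1)–(2) is Schur stable and in steady state. The controller state is recorded and has positive definite covariance.

A *setup* $\theta$ is a choice of all the matrices satisfying Assumption 1. For fixed $m,p$, let $\mathscr S_n$ be the class of setups whose plant has state dimension at most $n$. We allow $n=\infty$, meaning that no bound is known.

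### A. Trajectory Library

The library consists of $J\ge1$ independent trajectories. Let $\xi_t\in\mathbb R^d$, with $d=J(n_c+m+p)$, stack their values of $(\phi_t,u_t,y_t)$. Define
$$V_K=\mathrm{Cov}(\xi_{1:K}),\qquad W_K=\mathrm{Cov}(\vartheta_K),\qquad \vartheta_K=\mathrm{col}(\phi_1,u_1,y_1,\dots,u_K,y_K),$$
where $\vartheta_K$ is taken from the first trajectory. Thus $W_K$ is a principal submatrix of $V_K$.

### B. Exact Generation

Fix $T_{ini}\ge0$, $T\ge1$, $L=T_{ini}+T$, and an initial trajectory $z=\mathrm{col}(u_{ini},y_{ini},u_f)$. Let $p_\theta(y_f\mid z)$ be the conditional density of $y_f=y_{T_{ini}+1:L}$ given $y_{1:T_{ini}}=y_{ini}$, when (1) is driven by the prescribed inputs from
$$x_1\sim\mathcal N(0,\Sigma),\qquad \Sigma=\Sigma_{xx}-\Sigma_{x\phi}\Sigma_{\phi\phi}^{-1}\Sigma_{\phi x}.$$
The matrices on the right are steady-state covariances, and $\Sigma=\Sigma_{xx}$ in open loop. This is the Kalman predictive distribution that [5] identifies as the limit of its CGM. Denote its covariance by $\mathcal Y_f$.

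For $M\ge1$ scenarios $\mathbf y=\mathrm{col}(y_f^{(1)},\dots,y_f^{(M)})$, the target density is
$$f_\theta(\mathbf y)=\prod_{i=1}^Mp_\theta(y_f^{(i)}\mid z).$$

**Definition 1.** A *generator* uses an independent random seed, reads $\xi_1,\xi_2,\dots$ up to a stopping time $\tau$, and returns $\bar{\mathbf y}$ if $\tau<\infty$. It may depend on $z$ and on a class $\mathscr S$, but not on $\theta$.

It is an *exact CGM* on $\mathscr S$ if $\tau<\infty$ almost surely and $\bar{\mathbf y}\sim f_\theta$ for every $\theta\in\mathscr S$. It is *dominated* on $\mathscr S$ if there is $\kappa<\infty$ such that
$$\mathbb P_\theta(\tau<\infty,\ \bar{\mathbf y}\in E)\le\kappa f_\theta(E)\quad\text{for all Borel }E\text{ and all }\theta\in\mathscr S.$$

**Remark 1.** These probabilities are taken over both the library and the seed. Domination is much weaker than exactness: the generator may fail to answer, and it may overstate probabilities by a constant factor.

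## III. Exact Conditional Generative Model

We first express the target through $W=W_L$. We use one-step regressions, because multi-step regressions are generally biased under feedback [13]. Our proofs do not rely on the convergence theorem of [5].

Let $\Theta_t$ and $S_t$ be the coefficient and residual covariance in the regression of $y_t$ on the entries that precede it in $\vartheta_t$.

**Proposition 1.** *Every $W_K$ is positive definite, and*
$$p_\theta(y_f\mid z)=\prod_{t=T_{ini}+1}^L\mathcal N\big(y_t;\ \Theta_t\,\mathrm{col}(0,u_1,y_1,\dots,y_{t-1},u_t),\ S_t\big).\tag{3}$$
*Moreover, $\det\mathcal Y_f=\prod_{t=T_{ini}+1}^L\det S_t$, and with $\lambda=\lambda_{\min}(W)$,*
$$p_\theta(y_f\mid z)\ge\det(2\pi\mathcal Y_f)^{-1/2}\exp\Big(-\frac{\|z\|^2+\|y_f\|^2}{2\lambda}\Big).\tag{4}$$

The proof is in Appendix A. Formula (3) makes sense for every $W\succ0$. It therefore defines a known probability density $f(W,\cdot)$ with $f_\theta=f(W,\cdot)$.

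For the rest of this section, fix a class $\mathscr S$ with a common $n_c$, and suppose that for some $K$,
$$\sup_{\theta\in\mathscr S}\ \frac{(\det\mathcal Y_f)^M}{\det(I+W_K)^J}<\infty.\tag{5}$$
In terms of differential entropy, the scenarios may exceed a fixed finite piece of the library, observed in unit noise, only by a bounded amount.

### A. Certifying the Sample Covariance

For $N\ge D\ge L$ and $\xi=\xi_{1:N}$, define
$$\hat V=\frac1N\sum_{t=1}^{N-D+1}\xi_{t:t+D-1}\xi_{t:t+D-1}^\top,\qquad \mathcal F=\max_\omega\Big\|\frac1N\sum_{t=1}^N\xi_te^{-i\omega t}\Big\|.$$
For a matrix $V$ of the size of $V_D$, let $W(V)$ be its submatrix corresponding to $\vartheta_L$. The generator trusts $\hat V$ only on the observable event
$$\mathcal E(b,\delta)=\{\|\xi\|^2\le bN,\ \ W(\hat V)\succeq I/b,\ \ \mathcal F\le\delta\}.$$

Call a setup *$b$-regular* if $\sup_N\|V_N\|\le b/(4d)$ and $W\succeq4I/b$. Every setup has summable autocovariances, so it is $b$-regular for all large $b$.

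**Lemma 2.** *Let $b\ge1$, $0<\eta\le1/(2b)$ and $0<\delta\le1$. Let $N\ge Db/\delta^2$ be a multiple of $K$.*

*(a) For every setup, the event $\mathcal B=\mathcal E(b,\delta)\cap\{\|\hat V-V_D\|>\eta\}$ satisfies*
$$\mathbb P_\theta(\mathcal B)\le K^{dK/2}e^{b/2}\det(I+V_K)^{-1/2}\,\epsilon$$
*with $\epsilon=6e^{b/2}(dD)^4\eta^{-2}\delta^{1/8}$. If $\lambda\le1/(2b)$, it also holds with $\epsilon=\exp(-1/(128b^2D\delta^2\lambda))$.*

*(b) For every $b$-regular setup, the event $\mathcal G=\mathcal E(b/2,\delta/2)\cap\{\|\hat V-V_D\|\le\eta\}$ has probability at least $1-c\,b^2D^4\eta^{-2}\delta^{-4}/N$, where $c$ depends only on $d$.*

The proof is in Appendix B. Part (a) is the key estimate. Under (5), it makes the probability of a false certificate small relative to the target density, however degenerate the system is.

### B. Stagewise Generation

We represent a partial generator by $G(\xi_{1:D},\mathbf y)$, the conditional density of having stopped by time $D$ with output $\mathbf y$.

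**Definition 2.** For $H\ge3$, a Borel function $G(\xi_{1:D},\mathbf y)$ is *$H$-admissible* if:

1. $L\le D\le H$, $0\le G\le H$, and $G$ is $H$-Lipschitz in $\xi_{1:D}$;
2. $\int G\,d\mathbf y\le1$, and $G=0$ for $\|\mathbf y\|^2>\log H$;
3. $\mathbb E_\theta G(\xi_{1:D},\mathbf y)\le(1-2/H)f_\theta(\mathbf y)$ for all $\mathbf y$ and all $\theta\in\mathscr S$.

**Lemma 3.** *Under (5), there is $c_0\ge2$ with the following property. If $G$ is $H$-admissible and $1\le b\le\log H$, then there is an $H^{c_0}$-admissible $G^+\ge G$ such that every $b$-regular $\theta\in\mathscr S$ satisfies*
$$1-\int\mathbb E_\theta G^+\,d\mathbf y\le\frac4H+f_\theta\Big(\|\mathbf y\|^2>\frac{\log H}b\Big).\tag{6}$$

Appendix C constructs $G^+$. It estimates the part of the target that $G$ has not yet produced, and adds a conservative version of that part when the certificate holds.

**Algorithm 1** (Exact CGM).

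1. Set $G_0=0$ and $H_0=\max\{3,L\}$. Draw $U$ uniformly on $(0,1)$.
2. For $j=1,2,\dots$:
   - Let $b_j$ be one plus the exponent of $2$ in $j$.
   - Apply Lemma 3 to $(G_{j-1},H_{j-1},b_j)$ to obtain $G_j$, and set $H_j=H_{j-1}^{c_0}$.
   - Read the data required by $G_j$. If $U<\int G_j\,d\mathbf y$, stop and return a sample with density proportional to $G_j-G_{j-1}$.

Lemma 3 applies at every stage, since $b_j\le j\le\log H_{j-1}$.

## IV. Performance Analysis

### A. A Determinant Criterion

**Theorem 4.** *Let $\mathscr S$ be a class of setups with a common $n_c$, and fix $z$.*

*(a) If (5) holds for some $K$, then Algorithm 1 is an exact CGM on $\mathscr S$. For each $\theta\in\mathscr S$, there are $\kappa_\theta,c_\theta>0$ such that*
$$\mathbb P_\theta(\tau>N)\le\kappa_\theta N^{-c_\theta}\quad\text{for all }N\ge1.\tag{7}$$

*(b) Suppose that $n_c=0$ and $\inf_{\theta\in\mathscr S}\lambda_{\min}(W_K)>0$ for each $K$. If (5) fails for every $K$, then every generator dominated on $\mathscr S$ has $\tau=\infty$ almost surely.*

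The proof is in Appendix D.

### B. The Scenario Threshold

For finite $n$, let $\mathscr S_n^\circ\subset\mathscr S_n$ consist of the open-loop setups with $R_c=I$, $Q\succ0$, and a minimal plant of order $n$ and lag $\lceil n/p\rceil$.

**Theorem 5 (Scenario threshold).** *Let $1\le n\le\infty$ and $k=\min\{n,T_{ini}+T\}$. For every $z$, an exact CGM on $\mathscr S_n$ exists if and only if*
$$M(k-T_{ini})\le Jk.\tag{8}$$
*If (8) holds, the CGM can be chosen to satisfy (7). If (8) fails and $n<\infty$, then every generator dominated on $\mathscr S_n^\circ$ has $\tau=\infty$ almost surely on that class.*

The proof is in Appendix E. The obstruction is a large, slowly drifting disturbance of period $k$. Over any fixed duration, the library shows only $Jk$ independent levels of this disturbance. The initial trajectory reveals $T_{ini}$ levels, so each scenario needs $k-T_{ini}$ new ones. The generator cannot rule out such a disturbance, because its current levels may happen to be small. Theorem 5 shows that there is no other obstruction, even at equality in (8) and even for unstable plants under feedback.

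For $T_{ini}=8$ and $T=10$, the values used in [5], the theorem gives the following numbers.

| Order bound $n$ | $\le8$ | 9 | 10 | 12 | 16 | $\ge18$ |
|---|---|---|---|---|---|---|
| Largest $M$ for $J=1$ | unlimited | 9 | 5 | 3 | 2 | 1 |
| Smallest $J$ for $M=50$ | 1 | 6 | 10 | 17 | 25 | 28 |

**Remark 2.** Take $p=n\ge2$ and $T_{ini}=1$. Every plant in $\mathscr S_n^\circ$ has lag one, so the window condition of Willems' lemma holds. Nevertheless, at most $2J$ exact scenarios can be generated on this class.

### C. The Tail of the Data Length

The target is analytic in $W$, so the results of [9] for independent coins might suggest an exponential tail. The following theorem, proved in Appendix F, rules this out in general.

**Theorem 6.** *Let $J=1$, $p\ge2$, $n\ge2$, $T_{ini}\ge1$ and $z=0$. Let $\theta_0$ be the open-loop setup $y_t=v_t$ with $R=I$ and $R_c=I$. Every exact CGM on $\mathscr S_n$ satisfies $\mathbb E_{\theta_0}\tau^\alpha=\infty$ for all $\alpha>2$, even when $M=1$.*

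## V. Role of the Assumptions

**Prior knowledge.** The threshold concerns generators that work for every system of a given order. If a bound on $\mathbb E\|y_t\|^2$ is known, then $S_t\preceq\mathrm{Cov}(y_t)$ bounds $\det\mathcal Y_f$. Theorem 4 then gives any number of exact scenarios from one trajectory.

**Steady state and Gaussianity.** Neither can simply be dropped, even for $M=1$. Take $m=p=1$, and suppose a generator stops almost surely under $\theta_0$. If a sequence of libraries converges to that of $\theta_0$ in total variation on every finite window, then the output laws converge too. This contradicts exactness in both of the following examples.

- Let $A=a\uparrow1$, $B=0$, $C=R=1$ and $Q=1-a^2$, with the library started at rest. The library converges, but the first target variance tends to $1+1/(1+T_{ini})$ instead of $1$.
- Add to each $v_t$ an independent symmetric spike $\pm\varepsilon^{-1/2}$ that occurs with probability $\varepsilon\downarrow0$. The library converges, but any target with the correct second moments has variance $2$ instead of $1$.

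## VI. Conclusion

For Gaussian LTI systems of order at most $n$, a library of $J$ steady-state trajectories yields $M$ exact scenarios if and only if $M(k-T_{ini})\le Jk$. Thus one long trajectory and many independent trajectories are not interchangeable for exact generation. Our construction establishes existence and is not computationally efficient. The exponent in (7) may be small, and we do not know whether a finite expected data length is attainable throughout the range (8).

## Appendix A: Proof of Proposition 1

We have $\mathrm{Cov}(\phi_1)\succ0$, and each later block of $\vartheta_K$ contains a nonsingular noise, $\nu_t$ or $v_t$, that is independent of the preceding blocks. Hence $W_K\succ0$.

Write $y_t=y_t^0+\sum_{1\le s<t}CA^{t-1-s}Bu_s$, where $y^0$ is the response to $x_1,w,v$. The entries preceding $y_t$ are in one-to-one linear correspondence with $(\phi_1,y^0_{1:t-1},\nu_{1:t})$. Since $\nu_{1:t}$ is independent of $(\phi_1,x_1,w_{1:t},v_{1:t})$, it can be dropped when conditioning $y_t^0$ or the input-free state.

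The regression is therefore computed by the Kalman filter initialized with $\mathcal N(\Sigma_{x\phi}\Sigma_{\phi\phi}^{-1}\phi_1,\Sigma)$. Setting $\phi_1=0$ and applying the chain rule gives (3) and the determinant identity.

Put $\bar\vartheta=\mathrm{col}(0,u_1,y_1,\dots,u_L,y_L)$. The squared normalized regression residuals of all its blocks sum to $\bar\vartheta^\top W^{-1}\bar\vartheta\le\|\bar\vartheta\|^2/\lambda$. Only some of them occur in (3), which proves (4). ∎

## Appendix B: Proof of Lemma 2

Let $\mu_i$ be the eigenvalues of $V_N/N$. Put $\sigma=\max_i\mu_i$ and $\gamma=\sum_i\mu_i=\mathbb E\|\xi_1\|^2$. The spectral representation of the autocovariances gives, for every data vector $\xi$,
$$\xi^\top V_N\xi\le\gamma N^2\mathcal F^2.\tag{9}$$

**Part I: Change of measure.** Define $d\mathbb P'=Z^{-1}e^{-\|\xi\|^2/(2N)}d\mathbb P_\theta$. Then $Z=\det(I+V_N/N)^{-1/2}$. Under $\mathbb P'$, the vector $\xi$ is centered Gaussian with covariance $V'=V_N(I+V_N/N)^{-1}\preceq V_N$. Since $\|\xi\|^2\le bN$ on $\mathcal B$,
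$$\mathbb P_\theta(\mathcal B)\le e^{b/2}Z\,\mathbb P'(\mathcal B).$$

Write $V_N=XX^\top$ and split $X$ into $N/K$ row blocks $X_i$. Stationarity gives $X_iX_i^\top=V_K$. By concavity of $\log\det$,
$$\log\det\Big(I+\frac{V_N}N\Big)=\log\det\Big(\frac KN\sum_i\Big(I+\frac{X_i^\top X_i}K\Big)\Big)\ge\log\det\Big(I+\frac{V_K}K\Big).$$
Thus $Z\le K^{dK/2}\det(I+V_K)^{-1/2}$. It remains to prove $\mathbb P'(\mathcal B)\le\epsilon$. Write $\mathcal E=\mathcal E(b,\delta)$.

**Part II: The general bound.** Markov's inequality for $e^{-\|\xi\|^2/(2N)}$ gives
$$\mathbb P'(\mathcal E)\le e^{b/2}\prod_i\Big(1+\frac{\mu_i}{1+\mu_i}\Big)^{-1/2}\le e^{b/2}\sqrt{\frac{1+\sigma}\gamma}.\tag{10}$$
Let $h$ be a unit top eigenvector of $V_N$. On $\mathcal E$, (9) gives $(h^\top\xi)^2\le\gamma N\delta^2/\sigma$. Under $\mathbb P'$, the variance of $h^\top\xi$ is $N\sigma/(1+\sigma)$. Bounding its density gives
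$$\mathbb P'(\mathcal E)\le\delta\sqrt{\gamma(1+\sigma)}/\sigma.\tag{11}$$

If $\sigma\ge\delta^{1/2}$, multiplying (10) and (11) gives $\mathbb P'(\mathcal E)^2\le2e^{b/2}\delta^{1/2}$.

If $\sigma<\delta^{1/2}$ and $\gamma\ge\delta^{-1/4}$, then (10) gives $\mathbb P'(\mathcal E)\le\sqrt2e^{b/2}\delta^{1/8}$.

In the remaining case, $\sigma<\delta^{1/2}$ and $\sigma\gamma<\delta^{1/4}$. Each entry of $\hat V$ has the form $\xi^\top\Gamma\xi/N$, with $\Gamma$ symmetric and $\|\Gamma\|\le1$. It satisfies three estimates:

- Its bias under $\mathbb P_\theta$ is at most $D\gamma/N\le dD\sigma$.
- Passing to $\mathbb P'$ changes its mean by at most $\mathrm{tr}(V_N-V')/N\le\sigma\gamma$.
- Its variance under either measure is at most $2\sum_i\mu_i^2\le2\sigma\gamma$.

Summing over the $(dD)^2$ entries gives $\mathbb E'\|\hat V-V_D\|^2\le6(dD)^4\delta^{1/4}$, and Markov's inequality applies. In all three cases, $\mathbb P'(\mathcal B)$ is at most the first value of $\epsilon$.

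**Part III: Small $\lambda$.** Suppose $\lambda\le1/(2b)$. Choose a unit vector $a$, supported on the coordinates of $\vartheta_L$, with $a^\top V_Da=\lambda$. Put $e_t=a^\top\xi_{t:t+D-1}$ for $1\le t\le N-D+1$.

On $\mathcal E$, we have $\|e\|^2\ge N/b$. Expanding $e_t$ over the $D$ blocks of $a$, and bounding the omitted end terms by Cauchy–Schwarz, also gives
$$\max_\omega\Big|\sum_te_te^{-i\omega t}\Big|\le\sqrt D\big(\delta N+\sqrt{DbN}\big)\le2\sqrt D\,\delta N.$$
Under $\mathbb P_\theta$, the sequence $e_t$ is stationary with variance $\lambda$. The covariance $\Omega$ of $e$ under $\mathbb P'$ is no larger than under $\mathbb P_\theta$. Hence $\mathrm{tr}\,\Omega\le N\lambda$, and, as in (9), $e^\top\Omega e\le4D\lambda\delta^2N^2$ on $\mathcal E$.

Let $\omega_i$ be the eigenvalues of $\Omega$. For $x\ge0$, we have $1-x+x^2\ge(1+x)^{-1}\ge\exp(-x)$. Thus, for every $s>0$,
$$\mathbb E'\exp\Big(\frac s2\|e\|^2-\frac{s^2}2e^\top\Omega e\Big)=\prod_i(1-s\omega_i+s^2\omega_i^2)^{-1/2}\le\exp\Big(\frac{sN\lambda}2\Big).$$
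Markov's inequality now yields
$$\mathbb P'(\mathcal E)\le\exp\Big(-\frac{sN}{4b}+2D\lambda\delta^2s^2N^2\Big).$$
Taking $sN=1/(16bD\lambda\delta^2)$ completes (a).

**Part IV: Regular setups.** Here $\gamma\le b/4$ and $\sigma\le b/N$. The bias and variance estimates of Part II give
$$\mathbb P_\theta(\|\xi\|^2>bN/2)=O(1/N),\qquad \mathbb P_\theta(\|\hat V-V_D\|>\eta)=O(b^2D^4\eta^{-2}/N).$$
Moreover, $\|\hat V-V_D\|\le\eta$ implies $W(\hat V)\succeq2I/b$.

For $F(\omega)=N^{-1}\sum_t\xi_te^{-i\omega t}$, we have $\mathbb E\|F\|^2\le b/N$ and $\mathbb E\|F'\|^2\le bN$. Also,
$$\mathcal F^4\le\int_0^{2\pi}\big(\|F\|^4+4\|F\|^3\|F'\|\big)\,d\omega.$$
Cauchy–Schwarz and Gaussian moment bounds give $\mathbb E\mathcal F^4=O(b^2/N)$. Markov's inequality completes (b). ∎

## Appendix C: Proof of Lemma 3

Throughout, $H^{O(1)}$ denotes a bound $H^c$ with $c$ independent of $H$, $b$, $G$ and $\theta$. Put $\rho^2=(\log H)/b\ge1$, and let $\mathbb B$ be the ball $\|\mathbf y\|\le\rho$. Define the convex set
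$$\mathcal K=\{V\succeq0:\ W(V)\succeq I/(2b)\}.$$

**Part I: The residual density.** For $V\in\mathcal K$ and a standard Gaussian vector $g$, set
$$\mu(V,\mathbf y)=\mathbb E\,G(V^{1/2}g,\mathbf y),\qquad \bar r(V)=1-\int\mu(V,\mathbf y)\,d\mathbf y,$$
$$\Delta(V,\mathbf y)=\mathbf 1_{\mathbb B}(\mathbf y)\big[(1-2/H)f(W(V),\mathbf y)-\mu(V,\mathbf y)\big]_+,$$
$$q(V,\mathbf y)=\frac{\Delta(V,\mathbf y)}{\max\{1/H,\ \bar r(V),\ \int\Delta(V,\mathbf y')\,d\mathbf y'\}}.$$
Then $\int q\,d\mathbf y\le1$.

Suppose $\theta\in\mathscr S$ and $V_D\in\mathcal K$. By admissibility, the expression in brackets at $V=V_D$ is nonnegative. Its integral over all $\mathbf y$ is $\bar r(V_D)-2/H$. The denominator is therefore $\bar r(V_D)$, and
$$\mathbb E_\theta G+\bar r(V_D)\,q(V_D,\cdot)=(1-2/H)f_\theta\quad\text{on }\mathbb B.\tag{12}$$

We next bound the variation of $q$. Each factor in (3) is a ratio of centered Gaussian densities whose covariances are principal submatrices of $W$. Hence $\log f(W(V),\mathbf y)$ is $O(b^2\rho^2)$-Lipschitz in $V\in\mathcal K$ for $\mathbf y\in\mathbb B$. Since $S_t\succeq I/(2b)$ there, we also have $f\le(2b)^{MpT/2}$.

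The inequality $\|V^{1/2}-\tilde V^{1/2}\|\le\|V-\tilde V\|^{1/2}$ for positive semidefinite matrices [14, Ch. X] gives
$$|\mu(V,\mathbf y)-\mu(\tilde V,\mathbf y)|\le H\sqrt{dD}\,\|V-\tilde V\|^{1/2}.$$
The integrals in the definition of $q$ are over sets of volume $H^{O(1)}$, and its denominator is at least $1/H$. Thus $q$ is bounded by some $\bar q=H^{O(1)}$, and it is $\tfrac12$-Hölder in $V$ with constant $H^{O(1)}$.

Choose $\eta\le1/(2b)$, with $1/\eta=H^{O(1)}$, so that changing $V$ by at most $3\eta$ changes $q$ by at most $\varepsilon_0=1/(H\,\mathrm{vol}\,\mathbb B)$.

**Part II: The update.** Define
$$\tilde q(\hat V,\mathbf y)=\inf_{V\in\mathcal K}\Big\{q(V,\mathbf y)+\frac{\bar q}\eta\big[\|\hat V-V\|-\eta\big]_+\Big\}.$$
This function is Borel, since a countable dense set of $V$ suffices. It is $(\bar q/\eta)$-Lipschitz in $\hat V$, and $0\le\tilde q\le q$ on $\mathcal K$. If $V\in\mathcal K$ and $\|\hat V-V\|\le\eta$, then
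$$q(V,\mathbf y)-\varepsilon_0\le\tilde q(\hat V,\mathbf y)\le q(V,\mathbf y).\tag{13}$$
For the lower bound, note that each candidate in the infimum either lies within $3\eta$ of $V$ or incurs a penalty of at least $\bar q$.

Let $\psi(\xi)\in[0,1]$ be a product of three piecewise linear ramps, in $\|\xi\|^2/N$, $\lambda_{\min}(W(\hat V))$ and $\mathcal F$. Choose them so that $\psi=1$ on $\mathcal E(b/2,\delta/2)$ and $\psi=0$ outside $\mathcal E(b,\delta)$. With $r(\xi)=1-\int G\,d\mathbf y$, set
$$G^+(\xi_{1:N},\mathbf y)=G(\xi_{1:D},\mathbf y)+r(\xi)\,\psi(\xi)\,\tilde q(\hat V,\mathbf y).$$
Since $\psi>0$ implies $\hat V\in\mathcal K$, the increment vanishes outside $\mathbb B$, and $\int G^+d\mathbf y\le1$.

**Part III: Choice of $\delta$ and $N$.** The matrix $I+V_K\succeq I$ has a block-diagonal principal submatrix consisting of $J$ copies of $I+W_K$. Its Schur complement is also $\succeq I$, so $\det(I+V_K)\ge\det(I+W_K)^J$. By (4) and (5), there is a constant $c_1$ such that
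$$f_\theta(\mathbf y)\ge c_1^{-1}\det(I+V_K)^{-1/2}e^{-c_1\rho^2/\lambda}\qquad(\theta\in\mathscr S,\ \mathbf y\in\mathbb B).$$

We require
$$\bar q\,\mathbb P_\theta(\mathcal B)\le f_\theta(\mathbf y)/H\qquad(\theta\in\mathscr S,\ \mathbf y\in\mathbb B).\tag{14}$$
Since $e^b\le H$, Lemma 2(a) reduces this to $\epsilon\le H^{-c_2}e^{-c_1\rho^2/\lambda}$ for a constant $c_2>0$. There are two cases.

- If $\lambda>1/(2b)$, the right side is at least $H^{-c_2-2c_1}$. We use the first value of $\epsilon$.
- If $\lambda\le1/(2b)$, we use the second value. It suffices that $(128b^2D\delta^2)^{-1}\ge(c_1+c_2)\log H$.

A single $\delta$ with $1/\delta=H^{O(1)}$ meets both requirements. Now choose a multiple $N=H^{O(1)}$ of $K$, with $N\ge Db/\delta^2$, such that Lemma 2(b) gives $\mathbb P_\theta(\mathcal G)\ge1-1/H$ for all $b$-regular setups.

**Part IV: Verification.** Fix $\theta\in\mathscr S$ and $\mathbf y\in\mathbb B$. If $V_D\notin\mathcal K$, then $\mathcal E(b,\delta)=\mathcal B$, because $\eta\le1/(2b)$. If $V_D\in\mathcal K$, then (13) bounds the expected increment outside $\mathcal B$ by $\bar r(V_D)q(V_D,\mathbf y)$. This step requires no independence between $r$ and $\hat V$. In both cases, admissibility of $G$, (12) and (14) give
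$$\mathbb E_\theta G^+\le(1-1/H)f_\theta.$$
Outside $\mathbb B$, this holds because $G^+=G$.

On the ball $\|\xi\|^2\le bN$, the three factors of the increment are bounded and Lipschitz with constants $H^{O(1)}$. The increment vanishes on and outside the boundary of this ball. Hence $G^+$ is $H^{c_0}$-admissible for a fixed $c_0\ge2$.

Finally, let $\theta$ be $b$-regular. By (13) and $\mathbb P_\theta(\mathcal G)\ge1-1/H$, the expected mass of the increment is at least $\bar r(V_D)\int q(V_D,\mathbf y)\,d\mathbf y-2/H$. Together with (12), this gives
$$\int\mathbb E_\theta G^+d\mathbf y\ge(1-2/H)f_\theta(\mathbb B)-2/H,$$
which implies (6). ∎

## Appendix D: Proof of Theorem 4

(a) Given the data, Algorithm 1 stops by stage $j$ with output in $E$ with probability $\int_EG_j\,d\mathbf y$. Admissibility therefore gives
$$\mathbb P_\theta(\tau<\infty,\ \bar{\mathbf y}\in E)\le f_\theta(E).\tag{15}$$

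Choose an integer $b$ for which $\theta$ is $b$-regular. Whenever $b_j=b$, (6) and the Gaussian tail of $f_\theta$ give $\mathbb P_\theta(\tau>H_j)\le\kappa H_j^{-c}$, with $\kappa,c>0$ depending on $\theta$. These indices $j$ have spacing $2^b$, and $H_{j+2^b}$ is a fixed power of $H_j$. Monotonicity of the tail then gives (7).

In particular, $\tau<\infty$ almost surely. Both sides of (15) are thus probability measures, so they are equal.

(b) Suppose a dominated generator stops with positive probability under some setup. Then there are $N$ and bounded sets $E,X$ such that $\int_Xg(\xi)\,d\xi>0$, where
$$g(\xi)=\mathbb P(\tau\le N,\ \bar{\mathbf y}\in E\mid\xi_{1:N}=\xi)$$
does not depend on $\theta$.

By the eigenvalue assumption, the density of $\xi_{1:N}$ on $X$ is at least $c(\det W_N)^{-J/2}$, uniformly over $\mathscr S$. Hence
$$c(\det W_N)^{-J/2}\int_Xg\le\kappa f_\theta(E)\le\kappa\,\mathrm{vol}(E)(\det\mathcal Y_f)^{-M/2}.$$
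This gives (5) with $K=N$, a contradiction. ∎

## Appendix E: Proof of Theorem 5

We need the following comparison, which rests on a standard Cayley–Hamilton argument.

**Lemma 7.** *Every setup satisfies $S_{t+1}\preceq S_t$. If its plant has dimension at most $n<\infty$, then $S_{n+1}\preceq4^nS_t$ for all $t$.*

*Proof.* Since $\phi_2$ is a function of $(\phi_1,y_1)$, the entries preceding $y_{t+1}$ determine $(\phi_2,u_2,y_2,\dots,u_{t+1})$. Stationarity gives the first claim. By the same argument, the conditional covariance $P_t$ of $x_t$, given the entries preceding $y_t$, decreases to a limit $P$.

For the second claim, monotonicity lets us assume that the dimension is exactly $n$. Continuity of $S_t$ in $Q$ lets us assume that $Q\succ0$. By Appendix A, $P_t$ obeys the Kalman Riccati recursion. Set
$$S_\infty=CPC^\top+R,\qquad \bar K=APC^\top S_\infty^{-1},\qquad \bar A=A-\bar KC.$$
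Then $P=\bar AP\bar A^\top+Q+\bar KR\bar K^\top$, so $\bar A$ is Schur stable. The steady-state observer $\hat x_{t+1}=\bar A\hat x_t+Bu_t+\bar Ky_t$ has error covariance $P$. Hence $e_t=y_t-C\hat x_t$ has covariance $S_\infty$.

Let $a_0,\dots,a_n=1$ be the coefficients of the characteristic polynomial of $\bar A$. Its roots lie in the unit disc, so $\sum_i|a_i|\le2^n$. By Cayley–Hamilton, $\sum_ia_ie_{1+i}$ equals $y_{n+1}$ minus a linear function of $(u_{1:n},y_{1:n})$. The triangle inequality in $L^2$ now gives
$$S_{n+1}\preceq\mathrm{Cov}\Big(\sum_ia_ie_{1+i}\Big)\preceq4^nS_\infty\preceq4^nS_t.\qquad∎$$

**Sufficiency.** The generator observes $n_c$, so we treat each value separately. Put $s_t=\log\det(I+S_t)$, a nonnegative and nonincreasing sequence.

Add independent standard Gaussian noise to $\vartheta_K$. The conditional covariance of the noisy $y_t$, given the preceding noisy entries, is at least $I+S_t$. That of every other block is at least $I$. Together with Proposition 1, this gives
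$$\log\det(I+W_K)\ge\sum_{t=1}^Ks_t,\qquad \log\det\mathcal Y_f\le\sum_{t=T_{ini}+1}^Ls_t.$$

By monotonicity and (8),
$$M\sum_{T_{ini}<t\le k}s_t\le\frac{M[k-T_{ini}]_+}k\sum_{t=1}^ks_t\le J\sum_{t=1}^ks_t.$$
If $k=L$, this proves (5) with $K=L$.

Otherwise $k=n<\infty$. At most $MT$ terms of $M\sum_{t=T_{ini}+1}^Ls_t$ remain, counted with multiplicity, and all have index greater than $n$. By Lemma 7, each is at most $s_{t'}+np\log4$ for any $t'$. Assigning them distinct indices $t'\in\{k+1,\dots,k+MT\}$ gives
$$M\log\det\mathcal Y_f\le J\log\det(I+W_{k+MT})+MTnp\log4.$$
Thus (5) holds, and Theorem 4(a) applies.

**Necessity.** Suppose (8) fails, so that $k>T_{ini}$. The case $n=\infty$ follows from $n=L$, so let $n$ be finite. Consider a generator dominated on $\mathscr S_n^\circ$.

Minimality and lag $\lceil n/p\rceil$ are generic. Hence $\mathscr S_n^\circ$ is dense among the open-loop setups of dimension $n$ with $R_c=I$. Nonsingular Gaussian laws are continuous in total variation, so $\mathbb P_\theta(\tau\le N,\bar{\mathbf y}\in E)$ and $f_\theta(E)$ are continuous in $\theta$. Domination therefore extends to all these setups.

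Let $\Pi$ be the cyclic shift on $\mathbb R^k$. For $0<a<1$ and $\Lambda>0$, take
$$A=\mathrm{diag}(a\Pi,0),\quad B=0,\quad Q=(1-a^2)\Lambda\,\mathrm{diag}(I_k,0),\quad R=I,$$
and let $C$ have the single nonzero entry $C_{11}=1$. The signal in the first output has autocovariance $\Lambda a^{|l|}$ at lags $l$ divisible by $k$, and zero at other lags.

Consequently $W_K\succeq I$, $S_t\succeq I$, and $\det S_t=1+\Lambda$ for $t\le k$. This gives $\det\mathcal Y_f\ge(1+\Lambda)^{k-T_{ini}}$. As $a\uparrow1$, the matrix $W_K-I$ tends to a matrix of rank at most $k$ and trace $K\Lambda$. Over this family, the supremum in (5) is therefore at least
$$\sup_{\Lambda>0}\frac{(1+\Lambda)^{M(k-T_{ini})}}{2^{J(m+p)K}(1+K\Lambda)^{Jk}}=\infty$$
for every $K$.

By Theorem 4(b), the generator almost surely never stops on this family. All open-loop laws of $\xi_{1:N}$ are mutually absolutely continuous, so the same holds on $\mathscr S_n^\circ$. ∎

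## Appendix F: Proof of Theorem 6

Suppose $\mathbb E_{\theta_0}\tau^\alpha<\infty$, where we may take $2<\alpha<3$. Choose $r\ge2$ such that $\beta=\alpha(1-1/r)>2$.

**Part I: A random offset.** For a $2\times2$ matrix $\Omega\succeq0$, consider the open-loop setup with
$$A=aI_2,\quad B=0,\quad C=\mathrm{col}(I_2,0),\quad Q=(1-a^2)\Omega,\quad R=I,\quad R_c=I.$$
As $a\uparrow1$, its finite windows converge in total variation to those of $y_t=\mathrm{col}(\zeta,0)+v_t$, where $\zeta\sim\mathcal N(0,\Omega)$. Call the limiting law $\mathbb P_\Omega$.

Let $Y$ consist of the first two output coordinates at the first step of the first scenario, and put $\ell=e^{-\|Y\|^2/2}$. Since $z=0$, the target expectation of $\ell$ converges to
$$\Psi(\Omega)=\det\big(2I+\Omega(I+T_{ini}\Omega)^{-1}\big)^{-1/2}.$$
Exactness for $a<1$, together with $0\le\ell\le1$, implies
$$\big|\Psi(\Omega)-\mathbb E_\Omega[\ell\,\mathbf 1_{\tau\le N}]\big|\le\mathbb P_\Omega(\tau>N).\tag{16}$$

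**Part II: Matching moments.** Let $\pi_j$ be the point mass at $jI_2$. Let $\pi_j'$ be the law of $2j\,ee^\top$, with $e$ uniform on the unit circle. Define the signed measures
$$\pi=3(\pi_2-2\pi_1+\pi_0)-2(\pi_2'-2\pi_1'+\pi_0'),\qquad \varpi_s=\int\mathcal N(0,s\Omega)\,d\pi(\Omega).$$
The mixtures over $\pi_j$ and $\pi_j'$ both have $\mathbb E\|\zeta\|^2=2js$. Their values of $\mathbb E\|\zeta\|^4$ are $8j^2s^2$ and $12j^2s^2$, respectively. Thus $\varpi_s$ annihilates $1$, $\|\zeta\|^2$ and $\|\zeta\|^4$. Since it is rotation invariant, it annihilates every polynomial of degree at most five.

On the other hand,
$$2\Psi(sI)=1-\frac s2+\Big(\frac{T_{ini}}2+\frac14\Big)s^2+O(s^3),$$
$$2\Psi(2s\,ee^\top)=1-\frac s2+\Big(T_{ini}+\frac38\Big)s^2+O(s^3).$$
Hence
$$\int\Psi(s\Omega)\,d\pi(\Omega)=-\frac{T_{ini}}2s^2+O(s^3).\tag{17}$$

**Part III: Contradiction.** For a fixed offset $\zeta$, the likelihood ratio of $t$ samples relative to $\theta_0$ is
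$$\mathcal L_t(\zeta)=\exp\big(\sqrt t\,\zeta^\top g_t-t\|\zeta\|^2/2\big),$$
where $g_t$ is standard Gaussian under $\theta_0$. Its $L^r$ norm is $e^{(r-1)t\|\zeta\|^2/2}$.

Its Taylor term of degree $l$ in $\zeta$ is $(\sqrt t\|\zeta\|)^l\,\mathrm{He}_l(\zeta^\top g_t/\|\zeta\|)/l!$. The Hermite polynomials satisfy $\|\mathrm{He}_l\|_r\le(r-1)^{l/2}\sqrt{l!}$ [15, Ch. 5]. The remainder after degree five therefore has $L^r$ norm $O(t^3\|\zeta\|^6e^{rt\|\zeta\|^2})$.

Since $\|\Omega\|\le4$ on the support of $\pi$, integration gives, for $st\le1/(16r)$,
$$\Big\|\int\mathcal L_t\,d\varpi_s\Big\|_r=O\big((st)^3\big),\qquad \Big\|\int\mathcal L_t\,d\mathcal N(0,s\Omega)\Big\|_r=O(1).$$

Let $N$ be a power of two and put $s=1/(16rN)$. Hölder's and Markov's inequalities give $\mathbb P_{s\Omega}(\tau>N)=O(s^\beta)$, uniformly on the support of $\pi$.

Split $\{\tau\le N\}$ into $\{\tau\le1\}$ and the events $\{2^{i-1}<\tau\le2^i\}$. On each piece, $\ell$ depends only on the seed and the first $2^i$ samples. Hölder's inequality therefore gives
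$$\Big|\int\mathbb E_{s\Omega}[\ell\,\mathbf 1_{\tau\le N}]\,d\pi(\Omega)\Big|\le\sum_{0\le i\le\log_2N}O\big(2^{-i\beta}(s2^i)^3\big)=O(s^\beta).$$
By (16), the left side of (17) is $O(s^\beta)$. Since $\beta>2$ and $T_{ini}\ge1$, this contradicts (17) as $N\to\infty$. ∎
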